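# Exact Competitive Equilibria for Mixed Manna with Few Values or Perturbed Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixed manna is a set of divisible goods and bads to be shared among agents. Competitive equilibrium (CE) divides it fairly and efficiently. When the bads outweigh the goods, however, finding an exact CE under linear utilities is CLS-hard. Garg and McGlaughlin gave a polynomial-time algorithm for a constant number $n$ of agents or $m$ of items.

We improve this result in three ways for the task of finding one exact CE. First, if budgets are equal or polynomially related and the utilities take a constant number of distinct values, a CE can be found in polynomial time for all $n$ and $m$. Second, for such budgets, suppose the utilities are independently perturbed by smooth noise of inverse-polynomial magnitude and are given to enough digits (polylogarithmically many suffice). Then a CE can be found with high probability in quasi-polynomial time, and in polynomial time if the number of agents or of bads is polylogarithmic. Third, for arbitrary utilities and budgets, a CE can be found in expected time $(2nm+1)^{\min\{n,m\}/2}$ times a polynomial.

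**KEYWORDS:** Fair division; Competitive equilibrium; Mixed manna; Smoothed analysis

## 1 INTRODUCTION

Many division problems involve burdens as well as benefits. Partners split debts along with assets, and colleagues share duties that some enjoy and others dislike. Bogomolnaia et al. [2] showed that a competitive equilibrium (CE) exists for such a *mixed manna*. With equal entitlements, it is envy-free and Pareto optimal.

Computation is difficult only in *negative* instances, where no allocation gives every agent non-negative utility. Garg and McGlaughlin [10] solve the other instances in polynomial time. For negative instances with $n$ agents and $m$ items, they enumerate $O((mn^2)^n)$ or $O((nm^2)^m)$ cells, which takes polynomial time when $n$ or $m$ is constant. The general problem is CLS-hard [12, 13], so a polynomial-time algorithm is likely to need some restriction. We ask whether the restriction must be on the size of the market.

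### 1.1 Our Contribution

All our results concern negative instances with linear utilities. Let $B$ be the ratio of the total budget to the smallest budget in absolute value, rounded up. Equal budgets give $B=n$.

- **Few values.** If the utilities take $k$ distinct values, a deterministic algorithm finds an exact CE by solving $(kB)^{O(k)}$ linear programs. The values may be arbitrary rationals, and each agent and each item may have its own scaling factor.
- **Perturbed utilities.** Suppose each utility is chosen adversarially from a bounded interval and then perturbed independently, for example by uniform noise of magnitude $1/\phi$. Let $R\ge Bm\phi$, and let the input have $\Omega(\log^2R)$ digits. With at most $d$ agents or at most $d$ bads, we find an exact CE with failure probability at most $1/R$ by solving $R^{O(1+\log d/\log\log R)}$ linear programs. The exponent of enumeration is linear in $d$, while ours is constant for polylogarithmic $d$.
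- **Arbitrary instances.** For all utilities and budgets, we find an exact CE in expected time $(2nm+1)^{\min\{n,m\}/2}$ times a polynomial. For fixed $n$, this replaces $m^{n+O(1)}$ by $m^{n/2+O(1)}$.

Unlike [10], we compute one equilibrium and do not list all of them.

Each algorithm climbs a potential by solving linear programs. The obstacle is that a step can be exponentially short. With few values, we show that step lengths occupy few scales, and we bound the work at each scale. With perturbed utilities, we climb while the instance follows a random walk that ends at the input. The solution moves slowly along this walk, and fresh noise then destroys the near ties that cause short steps.

### 1.2 Related Work

Brânzei and Sandomirskiy [4] enumerate the equilibria of a manna of bads when $n$ or $m$ is constant. Garg et al. [9] extend [10] to separable piecewise-linear concave utilities, and to negative instances with a constant number of bads. For bads alone, three further tractable cases are known:

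- Garg, Murhekar and Qin [11] find envy-free and efficient allocations for two disutility values.
- Chaudhury et al. [5] find an exact CE with equal budgets when all disutilities are powers of one number $1+\alpha$, in time polynomial in the input and $1/\alpha$.
- Kroer, Mehta and Nan [12] solve disutility matrices of rank two.

The result of [5] is the closest to our first result. It is the one-generator case of Definition 3.1, where step lengths have a lower bound. With several arbitrary generators, no useful lower bound holds. The rank-two result is incomparable with ours.

An $\varepsilon$-approximate CE can be found in time polynomial in $1/\varepsilon$ [3, 5, 6]. Our basic step is the greedy Frank–Wolfe step of Chaudhury, Kroer, Mehta and Nan [6], written for mixed manna.

We also borrow ideas from outside fair division. Our count of scales is a variant of a lemma of Goemans, reported by Radzik [14]. Sampling before climbing is due to Aldous [1]. Smoothed analysis was introduced by Spielman and Teng [15], and union bounds over linearly independent near ties are standard in it [8]. Devroye, Lugosi and Neu [7] observed, in online learning, that a leader perturbed by a random walk rarely changes.

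## 2 PRELIMINARIES

A set $N$ of $n\ge2$ agents shares a set $M$ of $m$ divisible items, each in unit supply. Agent $i$ values a bundle $x_i\ge0$ at $u_i(x_i)=\sum_j u_{ij}x_{ij}$.

Item $j$ is a *bad* if $u_{ij}<0$ for all $i$, and a *good* if $u_{ij}>0$ for some $i$. We write $M^-$ and $M^+$ for these sets. Any other item gets price zero and goes to an agent who values it at zero, so we remove it. A pair $(i,j)$ is *usable* if $j\in M^-$ or $u_{ij}>0$.

**Definition 2.1.** Given budgets $e$, a pair $(x,p)$ is a *competitive equilibrium* if:

- $\sum_i x_{ij}=1$ for each item $j$;
- $p\cdot x_i=e_i$ for each agent $i$;
- $x_i$ maximizes $u_i$ among the bundles that cost at most $e_i$.

### 2.1 Negative Instances

Instances that are not negative are handled by [10, Theorem 3.2]. In a negative instance the budgets are $e_i=-b_i$ with rational $b_i>0$. We normalize $\sum_i b_i=1$ and put $B=\lceil1/\min_i b_i\rceil\ge n$.

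For a vector of weights $\lambda\in\mathbb R^N_{\ge0}$, define
$$p_j(\lambda)=\max_i\lambda_iu_{ij},\qquad S(\lambda)=-\sum_jp_j(\lambda).$$
By the minimax theorem, an instance is negative if and only if $S(\lambda)>0$ for some $\lambda$. Such a $\lambda$ is strictly positive, since a zero weight makes every $p_j(\lambda)$ non-negative.

### 2.2 Vertices

The *tight graph* of $\lambda>0$ is the bipartite graph on $N\cup M$ with edges $\{(i,j):\lambda_iu_{ij}=p_j(\lambda)\}$. Its edges are usable.

**Definition 2.2.** A weight vector $\lambda$ is a *vertex* if $S(\lambda)>0$, its tight graph is connected, and every agent has a tight edge to a bad.

We identify proportional vertices. At a vertex, $\lambda_i/\lambda_{i'}$ is an alternating product of at most $2n$ numbers $|u_{ij}|$ along a tight path. Hence the tight graph determines the vertex, and the vertex has polynomial bit size. Also,
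$$\lambda_i=\max_{j\in M^-}p_j(\lambda)/u_{ij},\qquad \lambda_i/\lambda_{i'}\le\max_{j\in M^-}u_{i'j}/u_{ij}.\tag{1}$$

**Lemma 2.3.** *Suppose there are at most $d$ agents or at most $d$ bads. The tight graph of a vertex contains a spanning forest of at most $d$ rooted trees of depth at most two. There are at most $(nm)^{5d}$ vertices.*

*Proof.* If $n\le d$, take the agents as roots and attach each item to an agent. Otherwise take the bads as roots, attach each agent to a bad, and attach each good to an agent.

At most $d-1$ further tight edges connect the trees. Together with the paths from their ends to the roots, they form a set of at most $5(d-1)$ edges. This set fixes the ratios between the weights, or prices, of the roots. By (1), it determines the vertex. □

### 2.3 The Potential

For $\lambda,\mu>0$, let $\delta_i=\log(\lambda_i/\mu_i)$ and define
$$G(\lambda)=\frac{S(\lambda)}{\prod_i\lambda_i^{b_i}},\qquad A(\lambda,\mu)=\frac{\sum_ib_i\lambda_i/\mu_i}{\prod_i(\lambda_i/\mu_i)^{b_i}},\qquad D(\lambda,\mu)=\max_i\delta_i-\min_i\delta_i.$$
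All three are invariant under scaling, and $D$ is a metric on weight vectors up to scaling. Put $\omega(t)=\min\{t,t^2\}$.

**Lemma 2.4.** $\omega(D)/(6B)\le\log A\le\omega(D)$.

*Proof.* We have $\log A=\log\sum_ib_ie^{\delta_i}-\sum_ib_i\delta_i$. This is at most $D$, and it is at most $D^2/8$ by Hoeffding's lemma.

For the lower bound, move mass $1/B$ from each of the largest and smallest ratios $e^{\delta_i}$ to their midpoint. The arithmetic mean is unchanged, and the geometric mean is multiplied by $\cosh(D/2)^{2/B}$. The AM–GM inequality gives $\log A\ge(2/B)\log\cosh(D/2)\ge\omega(D)/(6B)$. □

### 2.4 Logarithmic Coordinates

For a real array $a$ on the usable pairs, let $Q(a)$ be the non-empty polyhedron of points $z=(y,q)\in\mathbb R^N\times\mathbb R^M$ satisfying
$$b\cdot y=0,\qquad q_j-y_i\le a_{ij}\ \ (j\in M^-),\qquad y_i-q_j\le-a_{ij}\ \ (u_{ij}>0).$$
Define $\Phi(z)=\sum_{j\in M^-}e^{q_j}-\sum_{j\in M^+}e^{q_j}$.

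Take $a_{ij}=\log|u_{ij}|$. Then every $z\in Q(a)$ satisfies $G(e^y)\ge\Phi(z)$. A vertex $\lambda$, scaled so that $\prod_i\lambda_i^{b_i}=1$, gives the point
$$z(\lambda)=(\log\lambda,\log|p(\lambda)|)\in Q(a).$$
At this point, $\Phi=G(\lambda)$ and $\nabla\Phi=(0,-p(\lambda))$.

## 3 ALGORITHM

We first define the two classes of inputs and state the results.

**Definition 3.1.** For integers $k,Z\ge1$, an instance is *$(k,Z)$-generated* if there are positive reals $\alpha_i,\beta_j,v_1,\dots,v_k$ such that every usable pair satisfies
$$|u_{ij}|=\alpha_i\beta_j\prod_{l=1}^k v_l^{\chi_{ijl}}$$
for some integers $\chi_{ijl}\in[-Z,Z]$.

An instance with $k$ distinct utility values is $(k,1)$-generated. Our algorithm does not need to know the representation.

**Definition 3.2.** A random matrix $u$ is *$\phi$-smooth* if its entries are independent and each has a density that is supported on $[-1,1]$ and has total variation at most $\phi$ on $\mathbb R$. Given a precision $L$, we write $[u]$ for $u$ with its entries rounded down to multiples of $2^{-L}$.

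For example, adding independent uniform noise from $[-\varepsilon,\varepsilon]$, with $\varepsilon\le1/2$, to any matrix with entries in $[-1/2,1/2]$ gives $\phi=1/\varepsilon$.

**Theorem 3.3.** *Consider a negative instance with rational linear utilities.*

*(a) If it is $(k,Z)$-generated, Algorithm 1 finds an exact CE within $(18kB^2Z^2)^{12k}$ iterations, each taking polynomial time.*

*(b) For arbitrary utilities and budgets, a randomized algorithm finds an exact CE in expected time $(2nm+1)^{\min\{n,m\}/2}$ times a polynomial in the input size.*

**Theorem 3.4.** *There are absolute constants $c$ and $R_0$ for which the following holds. Fix the budgets and integers $1\le d\le n$, $R\ge\max\{R_0,Bm\phi\}$ and $L\ge c\log^2R$. Let $u$ be $\phi$-smooth. On input $[u]$, Algorithm 2 runs in time*
$$R^{O(1+\log d/\log\log R)}$$
*times a polynomial in the input size. It returns an exact CE of $[u]$ or reports failure. The probability, over $u$ and the algorithm, that $[u]$ is negative, has at most $d$ agents or at most $d$ bads, and causes failure is at most $1/R$.*

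Taking $d=n$ covers markets of every size.

### 3.1 Ascent on Vertices

For $\mu>0$, consider the linear program
$$\mathrm{LP}(\mu):\qquad\max\ -\sum_jp_j\quad\text{s.t.}\quad p_j\ge\lambda_iu_{ij}\ \ \forall i,j,\qquad\sum_ib_i\lambda_i/\mu_i=1,\qquad\lambda\ge0.$$
The *successor* $\mu^+$ is the weight vector of a basic optimal solution, found by a fixed deterministic polynomial-time algorithm.

**Lemma 3.5.** *In a negative instance, the following hold.*

1. *$\mu^+$ is a vertex.*
2. *$G(\mu^+)\ge G(\lambda)/A(\lambda,\mu)$ for all $\lambda>0$.*
3. *If $\mu$ is a vertex, then $\log G(\mu^+)-\log G(\mu)\ge\omega(D(\mu^+,\mu))/(6B)$.*
4. *If $\mu^+=\mu$, then a dual optimal solution of $\mathrm{LP}(\mu)$ gives a CE.*

*Proof.* The optimal value is positive, so $\mu^+>0$, and the optimal prices are $p(\mu^+)$. Every component of the tight graph contains an agent. If there were two components, we could scale their variables slightly in opposite directions while keeping the equation. This contradicts basicness. If an agent had no tight bad, we could lower her weight without lowering $S$. Rescaling to restore the equation would then raise $S$. This proves part 1.

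For parts 2 and 3, observe that
$$\frac{G(\lambda)}{A(\lambda,\mu)}=\frac{S(\lambda)}{\big(\prod_i\mu_i^{b_i}\big)\sum_ib_i\lambda_i/\mu_i},$$
and that $\mu^+$ maximizes this expression. Part 2 follows from $A\ge1$. Taking $\lambda=\mu$ gives $G(\mu^+)\ge G(\mu)A(\mu^+,\mu)$, and Lemma 2.4 gives part 3.

For part 4, scale $\mu$ so that $S(\mu)=1$, and put $p=p(\mu)$. Since $\mu$ is optimal, duality gives $x\ge0$, supported on tight edges, with $\sum_ix_{ij}=1$ and $u_i(x_i)=-b_i/\mu_i$. Thus $p\cdot x_i=-b_i$. Any affordable bundle $x_i'$ satisfies
$$\mu_iu_i(x_i')\le p\cdot x_i'\le-b_i=\mu_iu_i(x_i).\qquad\square$$

> **Algorithm 1: Ascent.** Start at $\lambda=\mathbf1^+$. While $\lambda^+\ne\lambda$, replace $\lambda$ by $\lambda^+$. Return the CE given by Lemma 3.5(4).

The potential increases strictly, so no vertex repeats. Lemma 2.3 therefore bounds the number of iterations by $(nm)^{5d}$. Thus, for one equilibrium under linear utilities, Algorithm 1 also covers the polynomial cases of [9, 10].

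### 3.2 Constant Number of Values

*Proof of Theorem 3.3(a).* Put $Y=BZ\ge2$. Let $\mathcal D$ be the finite set of positive distances between vertices. We may assume it is non-empty.

Every distance has the form $\log(\lambda_i/\lambda_{i'})-\log(\mu_i/\mu_{i'})$. Expand both ratios along tight paths. The item factors cancel along each path, and the agent factors cancel in the difference. Hence every element of $\mathcal D$ equals $\sum_l\chi_l\log v_l$ for integers $|\chi_l|\le4nZ\le4Y$.

Sort $\mathcal D$ increasingly, and cut it into blocks wherever the ratio of consecutive elements exceeds $Y$. Let $\underline\delta_h$ and $\overline\delta_h$ be the least and greatest elements of block $h$.

*Step 1: the work at one scale.* An *$h$-run* is a sequence of distinct consecutive iterates whose steps have length at most $\overline\delta_h$. Let $T_h$ be the largest number of iterates in an $h$-run, and put $T_0=1$.

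Consider an $h$-run $\lambda^0,\dots,\lambda^t$ with $t\ge1$. The set $\mathcal D$ has no element in $(\overline\delta_h,2\overline\delta_h]$. By induction and the triangle inequality, every iterate is therefore within $\overline\delta_h$ of $\lambda^0$. Lemmas 3.5(2) and 2.4 give
$$\log G(\lambda^t)-\log G(\lambda^1)\le\omega(\overline\delta_h).$$
A step whose length lies in block $h$ gains at least $\omega(\underline\delta_h)/(6B)$. So the run has at most $1+6B(\overline\delta_h/\underline\delta_h)^2$ such steps. Removing them splits it into $(h-1)$-runs, or into single iterates if $h=1$. Thus
$$T_h\le8B(\overline\delta_h/\underline\delta_h)^2\,T_{h-1}.\tag{2}$$

*Step 2: marking scales.* In each block, mark the least element. Then repeatedly mark the least element of the block that is at least $Y$ times the last mark. Consecutive marks in a block have ratio at most $Y^2$, and $\overline\delta_h$ is less than $Y$ times the last mark.

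If block $h$ has $s_h\ge1$ marks, then $\overline\delta_h/\underline\delta_h\le Y^{2s_h-1}$. The factor in (2) is at most $8Y^{4s_h-1}\le Y^{6s_h}$. Hence the algorithm has at most $Y^{6s}$ iterates, where $s=\sum_hs_h$.

*Step 3: counting marks.* The marks $\delta_1<\dots<\delta_s$ have consecutive ratios at least $Y$. So the $Y^s$ sums $\sum_r\gamma_r\delta_r$ with $\gamma_r\in\{0,\dots,Y-1\}$ are distinct. Each is an integer combination of the numbers $\log v_l$, with coefficients at most $4Y^2s$ in absolute value. Therefore $Y^s\le(9Y^2s)^k$.

Put $X=Y^{s/k}$. Then $s\le k\log_2X\le2k\sqrt X$, and so $X\le18kY^2\sqrt X$. This gives $Y^{6s}=X^{6k}\le(18kY^2)^{12k}$. □

### 3.3 Constant Number of Agents or Items

To apply Aldous's idea [1], we need a sampler that can reach every vertex.

*Proof of Theorem 3.3(b).* Let $a=\log|u|$. Direct the usable pairs from bads to agents, with cost $a_{ij}$, and from agents to goods, with cost $-a_{ij}$. The inequalities of $Q(a)$ say that $z_{\rm tail}-z_{\rm head}$ is at most the cost of the arc.

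Given a vertex $\lambda$, put a positive integer flow $f$ on each tight edge. Let $\pi$ be the vector of net outflows. Since $\langle\pi,z\rangle=\sum_ef_e(z_{\rm tail}-z_{\rm head})$ and the tight graph is connected, $z(\lambda)$ is the unique maximizer of $\langle\pi,z\rangle$ over $Q(a)$. We choose $f$ as follows.

- If $n\le m$, let the edges at each item carry $n$ units in total. The item entries of $\pi$ are then fixed, and the agent entries lie in $[-nm,nm]$.
- If $m<n$, put one unit on every tight edge except one edge from a bad to each agent. Give that edge between $1$ and $2m-1$ units, so that the agent's net inflow is $m$. The agent entries are then fixed, and each item entry has a known sign and absolute value at most $2nm$.

In either case, $\pi$ lies in an explicit box of at most $V=(2nm+1)^{\min\{n,m\}}$ integer vectors.

Draw $\lceil\sqrt V\rceil$ vectors uniformly from this box. For each, maximizing $\langle\pi,z\rangle$ is dual to a minimum-cost flow problem with polynomially bounded integer supplies. Successive shortest paths solve it exactly in polynomial time, because path costs are compared by multiplying rationals. Keep the results that are vertices, together with $\mathbf1^+$.

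Order the vertices by decreasing potential. We miss all of the first $\ell$ with probability at most $e^{-\ell/\sqrt V}$. So the expected number of vertices better than all those kept is at most $\sqrt V$.

By Lemma 3.5(3) and the bit size of vertices, every ascent step gains at least some $\gamma=2^{-\mathrm{poly}}$ in $\log G$. Select a kept vertex whose $\log G$ is within $\gamma$ of the best, and run the ascent from it. After one step it has stopped or is at least as good as every kept vertex. It therefore takes $O(\sqrt V)$ iterations in expectation. □

### 3.4 Algorithm for Perturbed Instances

The rest of Section 3 proves Theorem 3.4. We use absolute constants $c_1\ge5$ and $c_2\ge19$, fixed in this order in Sections 3.5 and 3.6. Let $K$ be the least power of two with $K\ge R^{c_2}$, and put
$$\sigma=R^{-c_1},\qquad J=1+\left\lceil\frac{\log(2d)}{\log\log_2R}\right\rceil,\qquad T=K^{2J}=2^H.$$
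Then $H=O(\log^2R)$. We choose $R_0$ and $c$ last, large enough that $H\le R$ and $2^L\ge R^4T$.

Let $\theta^t\in\mathbb R^M$ and $\xi^t\in\mathbb R^{N\times M}$, for $0\le t\le T$, be random walks starting at zero. All coordinates of all increments are independent centered Gaussians. Their variance is $R^{-10}/T$ for $\theta$ and $\sigma^2/T$ for $\xi$. The first walk will control how far the solution moves, and the second will break ties.

A bar denotes clipping each coordinate to $[-R^{-4},R^{-4}]$. By the Gaussian maximal inequality, clipping ever changes a coordinate with probability at most $4Re^{-R^2/2}$. Put $\zeta^t_{ij}=\bar\theta^t_j+\bar\xi^t_{ij}$.

> **Algorithm 2: Ascent along a random walk.**
>
> 1. Draw the walks and an independent uniform $\tau\in\{0,\dots,T-1\}$. Set $u^t_{ij}=u_{ij}\exp(\zeta^t_{ij}-\zeta^\tau_{ij})$, so that $u^\tau=u$.
> 2. For $t=0,\dots,\tau$, work in the instance $[u^t]$, and fail if it is not negative.
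>    - Compute the successors of $\mathbf1,\lambda^0,\dots,\lambda^{t-1}$.
>    - By a fixed deterministic rule, select one of them, $\nu^t$, whose potential is within $1/T$ of the largest.
>    - Set $\lambda^t=(\nu^t)^+$.
> 3. If $\lambda^\tau=\nu^\tau$, return the CE given by Lemma 3.5(4). Otherwise fail.

The algorithm solves $O(T^2)$ linear programs, which gives the claimed running time. Any output is an exact CE of $[u]$.

Although the algorithm receives only $[u]$, it can draw the missing digits uniformly. This replaces each density by its averages over grid cells, which does not increase total variation. So we may assume it has access to the digits of a $\phi$-smooth $u$.

Given the walks and $\tau$, each entry of $u^t$ lies in $[-2,2]$ and has density at most $\phi$. Except with probability $O(R^{-2})$, none of these entries lies within $2^{-L}/(TR^3)$ of the grid. Polynomially many digits of the random numbers then determine all the matrices $[u^t]$. We may therefore analyze exact Gaussians.

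**Lemma 3.6.** *Multiplying one entry of a $\phi$-smooth matrix by $e^s$ changes its law by at most $\phi|s|$ in total variation distance. The same holds if the entry is multiplied only when it is negative.*

*Proof.* For a smooth density $f$, the new density $f_s(x)=e^{-s}f(e^{-s}x)$ satisfies
$$\int|\partial_sf_s|=\int|f+xf'|\le1+\phi\le2\phi.$$
Integrate in $s$, and restrict to $x<0$ for the second claim. General densities follow by mollification. □

In the *forward experiment*, we draw $u^0$ from the law of $u$, independently of $\tau$ and the walks, and set $u^t_{ij}=u^0_{ij}\exp(\zeta^t_{ij})$. Condition on $\tau$ and the walks and apply Lemma 3.6. The joint laws of $(u^0,\tau,\theta,\xi)$ in the algorithm and in the forward experiment differ by at most $2nm\phi R^{-4}\le2R^{-3}$. It thus suffices to analyze the forward experiment. There, future increments are independent of the current solution.

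Let $\varepsilon=R^{-3}$. Write $u^0(s)$ for $u^0$ with its negative entries multiplied by $e^s$. Call $u^0$ *regular* if all $|u^0_{ij}|\ge\varepsilon$ and $u^0(-\varepsilon)$ is a negative instance.

**Lemma 3.7.** *With probability at least $1-3R^{-2}$, either $u^0$ is regular or no $[u^t]$ is negative. If $u^0$ is regular, then every $[u^t]$ has the signs of $u^0$, has entries of absolute value in $[R^{-4},2]$, and gives $\mathrm{LP}(\mathbf1)$ value at least $R^{-10}$.*

*Proof.* Each density is at most $\phi/2$. So some entry has absolute value below $\varepsilon$ with probability at most $R^{-2}$. Otherwise, every entry of every $[u^t]$ is within a factor $e^{3R^{-4}}\le e^{\varepsilon/8}$ of the corresponding entry of $u^0$. Then $u^0(\varepsilon)\le e^{\varepsilon/2}[u^t]$ entrywise, so $u^0(\varepsilon)$ is negative whenever $[u^t]$ is.

If $u^0(-\varepsilon)$ is negative, so is $u^0(\varepsilon)$. By Lemma 3.6, the probabilities of these two events differ by at most $2R^{-2}$. This proves the first claim.

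Now let $u^0$ be regular. Take a vertex $\lambda$ of $u^0(-\varepsilon)$ with $b\cdot\lambda=1$. By (1), all $\lambda_i\ge R^{-3}$. Let $P^-$ and $P^+$ be the total absolute prices of the bads and of the goods at $\lambda$ in $u^0$. Then $P^-\ge R^{-6}$ and $P^+<e^{-\varepsilon}P^-$. In $[u^t]$, we obtain
$$S(\lambda)\ge(e^{-\varepsilon/8}-e^{-7\varepsilon/8})P^-\ge R^{-10}.\qquad\square$$

### 3.5 Tracking the Walk

Fix a regular $u^0$. For the analysis, continue the loop up to $t=T$, so that the process is independent of $\tau$. Write $G_t$ for the potential in $[u^t]$. Lemmas 3.5(2) and 3.7 give $G_t(\nu^t)\ge R^{-10}-1/T\ge R^{-11}$.

We write $f\lesssim g$ if $f\le R^{O(1)}g$, where the exponent is absolute and does not depend on $c_1$ or $c_2$. Norms are Euclidean unless marked. Put
$$a^t=\log|[u^t]|,\qquad z_t=(y^t,q^t)=z(\lambda^t),\qquad w_t=\nabla\Phi(z_t)=(0,-p(\lambda^t)),$$
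with prices taken in $[u^t]$.

By (1) and Lemma 3.7, the weights and absolute prices at $z_t$, and their reciprocals, are all $\lesssim1$. The logarithm is therefore Lipschitz on the range of absolute prices, with constant $\lesssim1$. Since $y_i^t=\max_{j\in M^-}(q_j^t-a^t_{ij})$, we get
$$\|z_s-z_r\|\lesssim\|w_s-w_r\|+\|a^s-a^r\|.\tag{3}$$

We need two deterministic facts.

**Lemma 3.8.** *Let $\Pi_a$ be the Euclidean projection onto $Q(a)$. Then $\|\Pi_a(v)-\Pi_{a'}(v)\|\le2(n+m)^{3/2}\|a-a'\|_\infty$ for all $v,a,a'$.*

*Proof.* For a forest $F$ of usable pairs, let $L_F(a)$ be the affine space where $b\cdot y=0$ and the constraints in $F$ hold with equality. We find a point of it by setting one root in each tree to zero, propagating along the edges, and subtracting $b\cdot y$ from all coordinates. This point is linear in $a$, and its coordinates are at most $2(n+m)\|a\|_\infty$ in absolute value. Thus the projection of $v$ onto $L_F(a)$ is affine in $a$, with the stated Lipschitz constant.

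The normals of the constraints in $F$, together with $(b,0)$, are linearly independent. So the multipliers of this projection are also affine in $a$. The set of $a$ for which the projection is feasible and the edge multipliers are non-negative is therefore a closed polyhedron. On that polyhedron, the projection equals $\Pi_a(v)$.

By Carathéodory's theorem, the multipliers of $\Pi_a(v)$ can always be supported on a forest. Hence these finitely many polyhedra cover the segment from $a$ to $a'$. Summing along the segment proves the claim. □

**Lemma 3.9.** *There is a constant $C$ with $1\le C\lesssim1$ such that, for all $s<t$ and $z\in Q(a^t)$,*
$$G_t(\nu^t)+1/T\ge\Phi(z_s)+\langle w_s,z-z_s\rangle-C\|z-z_s\|^2.$$

*Proof.* If $\|z-z_s\|>1$, the right side is negative for a suitable $C$. Otherwise, write $z=(y,q)$. Since $D(e^y,\lambda^s)\le2\|z-z_s\|$, Lemmas 3.5(2) and 2.4 give
$$G_t(\nu^t)+1/T\ge\frac{\Phi(z)}{A(e^y,\lambda^s)}\ge\Phi(z)-4|\Phi(z)|\,\|z-z_s\|^2.$$
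On the unit ball around $z_s$, both $|\Phi|$ and the norm of its Hessian are $\lesssim1$. Taylor's theorem finishes the proof. □

The *slack* of a usable pair at time $t$ is $\mathrm{sl}^t_{ij}=|q^t_j-y^t_i-a^t_{ij}|$. For $0\le h\le H$, let $\tau_h$ be $\tau$ rounded down to a multiple of $T2^{-h}$. The next lemma says that slacks move no faster than a random walk, up to one polynomial factor that serves for all time scales.

**Lemma 3.10.** *If $c_1$ is large enough, there is a constant $\Lambda$ with $1\le\Lambda\lesssim1$ such that:*

1. *$\mathbb E\|\mathrm{sl}^{\tau_{h'}}-\mathrm{sl}^{\tau_h}\|_\infty\le\Lambda2^{-h/2}$ for all $h\le h'\le H$;*
2. *$\mathbb E\big[\omega(D(\lambda^\tau,\nu^\tau))\,\mathbf1_{\tau\ge1}\big]\le\Lambda/T$.*

*Proof.* *Step 1: the gain over an interval.* Let $\Theta^t=(0,\bar\theta^t)$. For $s\le t$, define
$$\Psi(s,t)=\Phi(z_s)+\max_{z\in Q(a^t)}\Big\{\langle w_s,z-z_s\rangle-2C\|z-z_s-\Theta^t+\Theta^s\|^2\Big\}.$$
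This estimates what the solution from time $s$ is worth at time $t$. For $s<t$, put
$$g(s,t)=\Psi(t,t)-\Psi(s,t)+2C\|\Theta^t-\Theta^s\|^2+1/T.$$
We have $\Psi(t,t)\ge\Phi(z_t)=G_t(\lambda^t)$. Lemma 3.9 and the inequality $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$ then give
$$g(s,t)\ge G_t(\lambda^t)-G_t(\nu^t)\ge0.\tag{4}$$
Also $g(0,T)\lesssim1$. Indeed, $\Psi(T,T)\le\Phi(z_T)+\|w_T\|^2/(8C)$, and we may take $z=z_T$ in $\Psi(0,T)$.

Put $\tilde a^t_{ij}=a^t_{ij}-\bar\theta^t_j$. Then $Q(a^t)=\Theta^t+Q(\tilde a^t)$. Our choice of $L$ gives
$$\big|\tilde a^t_{ij}-\log|u^0_{ij}|-\bar\xi^t_{ij}\big|\le1/T.\tag{5}$$
Completing the square yields
$$\Psi(s,t)=\kappa_s+\langle w_s,\Theta^t\rangle-2C\operatorname{dist}\big(v_s,Q(\tilde a^t)\big)^2,\tag{6}$$
where $v_s=z_s-\Theta^s+w_s/(4C)$ and $\kappa_s$ does not depend on $t$.

*Step 2: splitting an interval.* Let $[r,t]$ be a dyadic interval of length $T2^{-h}\ge2$, with midpoint $s$. Put $\eta=2^{-h/2}$, so that $1/T\le\eta^2$. Define
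$$X=\big\langle w_s-w_r,(0,\theta^t-\theta^s)\big\rangle,$$
and define $W$ by
$$g(r,t)=g(r,s)+g(s,t)+X+W.\tag{7}$$
Given the walks up to time $s$, the variable $X$ is a centered Gaussian. Writing $X_+=\max\{X,0\}$, we have
$$\mathbb EX=0,\qquad\mathbb EX_+=\frac{R^{-5}\eta}{2\sqrt\pi}\,\mathbb E\|w_s-w_r\|.\tag{8}$$

By (6), the error $W$ has three parts.

- The squared increments of $\Theta$ and the terms $1/T$ contribute $\lesssim\eta^2$ in expected absolute value.
- Replacing $\bar\theta$ by $\theta$ in $X$ contributes $\lesssim1/T$ in expected absolute value. This follows from the clipping bound, Cauchy–Schwarz and $T\le2^R$.
- The remaining part is $-2C(f(v_s)-f(v_r))$, where $f(v)=\operatorname{dist}(v,Q(\tilde a^t))^2-\operatorname{dist}(v,Q(\tilde a^s))^2$.

We have $\nabla f=2(\Pi_{\tilde a^s}-\Pi_{\tilde a^t})$. Lemma 3.8 and (5) therefore give
$$|f(v_s)-f(v_r)|\lesssim\|v_s-v_r\|\,\big(\|\xi^t-\xi^s\|+1/T\big).$$
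The two factors are independent. By (3) and (5), the first has mean $\lesssim\mathbb E\|w_s-w_r\|+\eta$. The second has mean $\lesssim\sigma\eta+\eta^2$. Using (8) and $\|w_s-w_r\|\lesssim1$, we conclude that
$$\mathbb E|W|\le P(\sigma\,\mathbb EX_++\eta^2)$$
for some $P\lesssim1$. Fix $c_1$ so that $P\sigma\le1/(2R)$.

By (4) and (7), $X_+\le g(r,t)+|W|$. Hence
$$\mathbb EX_+\le2\,\mathbb Eg(r,t)+2P\eta^2.\tag{9}$$
Taking expectations in (7) now gives
$$\mathbb Eg(r,s)+\mathbb Eg(s,t)\le(1+1/R)\,\mathbb Eg(r,t)+2P\eta^2.\tag{10}$$

*Step 3: summing over intervals.* Let $\Gamma_h$ be the sum of $\mathbb Eg(r,t)$ over the $2^h$ dyadic intervals of length $T2^{-h}$. By (10), $\Gamma_{h+1}\le(1+1/R)\Gamma_h+2P$. Since $\Gamma_0\lesssim1$ and $H\le R$, we have $\Gamma_h\lesssim1$ for all $h\le H$.

By (8) and (9), the average of $\mathbb E\|w_s-w_r\|$ over these intervals is $\lesssim2^{-h/2}$. By (3) and (5), the same bound holds for $\mathbb E\|\mathrm{sl}^s-\mathrm{sl}^r\|_\infty$. Now $\tau_h$ is the left end of a uniformly random such interval, and $\tau_{h+1}$ is its left end or its midpoint. Summing a geometric series proves part 1.

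Finally, (4) and Lemma 3.5(3) give
$$g(t-1,t)\ge R^{-11}\,\omega(D(\lambda^t,\nu^t))/(6B).$$
Part 2 follows from $\Gamma_H\lesssim1$. □

### 3.6 Eliminating Near Ties

Lemma 3.10 shows that the last step is short. We now show that its length is zero with high probability, because the nearly tight edges form a forest.

The *cycle rank* of a graph is the number of its edges outside a maximal spanning forest.

**Lemma 3.11.** *A graph of cycle rank $r$ has at most $8^r$ edge sets that are unions of cycles.*

*Proof.* Repeatedly delete nodes of degree at most one, and then suppress nodes of degree two. Each remaining component is a single loop or has minimum degree at least three. So at most $3r$ edges remain. A union of cycles is determined by which of these edges it uses. □

*Proof of Theorem 3.4.* By Section 3.4, it suffices to bound the failure probability by $O(R^{-2})$ in the forward experiment, for a fixed regular $u^0$ with at most $d$ agents or at most $d$ bads.

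Fix $c_2$ so that $K\ge8\Lambda R^{19}/\sigma$. For $0\le l\le J$, let $t_l$ be $\tau$ rounded down to a multiple of $TK^{-2l}$. Thus $t_0=0$ and $t_J=\tau$. Put
$$\rho_l=2\Lambda R^3K^{-l},\qquad F_l=\{(i,j)\text{ usable}:\mathrm{sl}^{t_l}_{ij}\le\rho_l\}.$$

*Step 1: nested graphs.* The following events all hold, except with probability $O(R^{-2})$.

- No coordinate is clipped.
- For every $1\le l\le J$, we have $t_l-t_{l-1}\ge R^{-4}TK^{-2(l-1)}$. Each inequality fails with probability at most $R^{-4}+K^{-2}$, since $\tau$ is uniform. In particular, $\tau\ge1$.
- For every $l<J$, we have $\|\mathrm{sl}^{t_{l+1}}-\mathrm{sl}^{t_l}\|_\infty\le\rho_l/2$. Each inequality fails with probability at most $R^{-3}$, by Lemma 3.10(1) and Markov's inequality.
- $D(\lambda^\tau,\nu^\tau)\le\rho_J$. This follows from Lemma 3.10(2), since $\omega(\rho_J)=4\Lambda^2R^6/T$.

The union bounds use $J\le R$. The third event implies $F_1\supseteq F_2\supseteq\dots\supseteq F_J$.

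*Step 2: the probability of near ties.* Call a set of usable pairs *$l$-flat* if, around each of its cycles, the alternating sum of $\log|u^0_{ij}|+\xi^{t_l}_{ij}$ has absolute value at most $2R\rho_l$.

When no coordinate is clipped, $F_l$ is $l$-flat. Indeed, by (5), each term is within $\rho_l+1/T\le2\rho_l$ of $q^{t_l}_j-\theta^{t_l}_j-y^{t_l}_i$. These node terms cancel around a cycle, and a cycle has at most $R$ edges.

Fix a $\tau$ that satisfies the second event, and condition only on the walks up to time $t_{l-1}$. The coordinates of $\xi^{t_l}$ are then independent Gaussians with standard deviation at least $\sigma R^{-2}K^{1-l}$.

Take a fixed graph of cycle rank at least $r$, and reveal the coordinates on a maximal spanning forest. For the graph to be $l$-flat, each of its other coordinates must fall in a given interval of length $4R\rho_l$. Thus
$$\Pr[\text{the graph is }l\text{-flat}]\le\left(\frac{4R\rho_l}{\sigma R^{-2}K^{1-l}}\right)^r\le R^{-13r}.\tag{11}$$

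*Step 3: the first level.* The graph $F_1$ contains the tight graph of $\lambda^{t_1}$, and hence the forest of Lemma 2.3. Suppose its cycle rank is at least $2d$. Choose $2d$ of its edges outside that forest, and add the paths from their ends to the roots. The resulting graph has at most $10d$ edges and cycle rank at least $d$.

There are at most $R^{10d}$ graphs of this kind. By (11), the probability that any of them is $1$-flat is at most $R^{-3d}$. Outside this event and the exceptions of Step 1, $F_1$ has cycle rank less than $2d$.

*Step 4: later levels.* For $l\ge2$, the conditioning in Step 2 determines $F_{l-1}$. Let $r$ be its cycle rank, and put $r'=\lfloor r/\log_2R\rfloor+1$.

By Lemma 3.11, $F_{l-1}$ contains at most $8^r\le R^{3r'}$ unions of cycles. By (11), the probability that one of them has cycle rank at least $r'$ and is $l$-flat is at most $R^{-10}$. The union of the cycles of $F_l$ has the same cycle rank as $F_l$. So, outside this event and the exceptions of Step 1, $F_l$ has cycle rank at most $r/\log_2R$.

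*Step 5: the last step has length zero.* Except with total probability $O(R^{-2})$, the cycle rank of $F_J$ is less than $2d/(\log_2R)^{J-1}\le1$. Thus $F_J$ is a forest.

This forest contains the tight graph of $\lambda^\tau$. It also contains the tight graph of $\nu^\tau$. To see this, note that each $\log(p_j(\lambda^\tau)/p_j(\nu^\tau))$ lies between the least and the greatest of the numbers $\log(\lambda^\tau_i/\nu^\tau_i)$. An edge that is tight for $\nu^\tau$ therefore has slack at most $D(\lambda^\tau,\nu^\tau)\le\rho_J$.

Both tight graphs are connected and spanning, so both equal $F_J$. Hence $\lambda^\tau=\nu^\tau$, and the algorithm returns a CE. For $R\ge R_0$, all the exceptional probabilities sum to at most $1/R$. □

## 4 DISCUSSION

For polynomially related budgets, an exact CE of a negative instance can be found in polynomial time when the utilities take a constant number of values. It can be found with high probability in quasi-polynomial time when the utilities are smoothly perturbed by inverse-polynomial noise. Neither result limits the number of agents or items.

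Two questions remain open. First, Theorem 3.4 is not polynomial for all market sizes. Each time scale costs a polynomial factor but divides the cycle rank only by a logarithmic one, and we do not know whether this loss is necessary. Second, Theorems 3.3(a) and 3.4 depend on $B$ rather than on the bit size of the budgets. It would be interesting to extend them to exponentially unequal entitlements.
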